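\documentclass[10pt]{article}
\usepackage{fullpage}
\usepackage{times,amsmath,amsfonts,amssymb}
\usepackage{natbib}

\DeclareMathOperator*{\E}{\mathbb{E}}
\DeclareMathOperator*{\prob}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\dig}{\operatorname{dig}}
\newcommand{\cC}{\mathcal{C}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newenvironment{proof}{\par\noindent{\bf Proof\ }}{\hfill\rule{1.5ex}{1.5ex}\\[2mm]}

\title{Multiplication Is Its Own Chain of Thought:\\ A Gap Law for Supervised Digits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Multi-digit multiplication is a standard example of a task that is
  supposed to need Chain-of-Thought (CoT) supervision. The
  gradient-variance argument for its hardness considers one output
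  digit, whereas a model trained on products sees all of them. We ask
  which digits of the product a learner must see. The learner does not
  know the order of the input digits and has access to gradients of
  limited precision, or more generally to statistical queries. When
  each digit is supervised separately, we determine the cost for every
  set $S$ of digits containing the middle one: up to polynomial
  factors it is $10^{\Theta(\Delta(S))}$, where $\Delta$ is an explicit
  measure of the gaps in $S$. Under teacher forcing the same law holds
  for every chain that approaches the middle digit from one side, and
  the best choice of $r$ digits, placed anywhere, costs
  $10^{\Theta(m/r)}$ for $m$-digit factors. Thus $\Theta(m/\log m)$
  digits of the answer are necessary and sufficient for efficient
  learning. In particular the whole product is easy in this model, and
  its hardness cannot follow from permutation symmetry and gradient
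  precision alone. All results concern true multiplication, with
  carries.
\end{abstract}

\section{Introduction}

Intermediate supervision can turn an intractable learning problem into
an easy one, and multiplication is often offered as the natural
illustration. \citet{SS25} use it to motivate their theory of CoT
learning. They state that an auto-regressive transformer needs
exponentially many gradient steps to learn products end-to-end. Their
proof treats a noisy, carry-free surrogate of the middle digit. It
hides the order of the digits of one factor and shows that the gradient
barely depends on that order.

Our starting point is that passing from the product to one of its
digits changes the problem. A longer answer is harder to produce, but
it also carries more supervision. Consider
$4738\times 2691=12749958$. The second factor ends in $1$, so the last
digit of the product is a copy of the $8$. Examples of this kind tell
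the learner which input holds the units digit. Knowing that, it can
subtract $8\times2691$ and obtain $12728430$, whose tens digit is a
copy of the $3$. Subtracting $30\times 2691$ then exposes the $7$. Each
digit of the answer acts as a reasoning step for the next.

Now erase the last two digits of every product in the training set. The
learner can still begin, by waiting for a second factor that ends in
$100$, but such examples are a hundred times rarer. This suggests that
the cost of learning is exponential in the length of an erased stretch,
and it raises the question of this paper: \emph{which digits of the
  product, and how many, must be shown in order to make multiplication
  learnable?}

Our first contribution is a complete answer, up to constants in the
exponent, when each digit has its own loss term
(Theorem~\ref{thm:gap}). It is optimal to work inwards from the two
ends of the product, and the cost is set by the gaps that cannot be
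avoided.

Our second contribution concerns teacher forcing, where the learner
sees all the supervised digits together. This can be exponentially more
powerful, because many digits allow the learner to divide. We show that
the gap law nevertheless persists for one-sided chains, and that gaps
remain obstacles whenever the digits between them are sparse
(Theorem~\ref{thm:tf}). This gives the optimal trade-off between the
number of supervised digits and the cost of training
(Corollary~\ref{cor:count}).

\paragraph{Earlier work:}
Hardness of a fixed target has been derived from the symmetry of
training in general form by \citet{AB22}, and for the M\"obius function
by \citet{Poz26}. \citet{Tak23} prove gradient and statistical query
lower bounds for $x\mapsto ax\bmod p$ with a secret $a$. These works,
like \citet{SS25}, do not vary the set of supervised outputs. The
benefit of intermediate labels was proved for parities by
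\citet{WLS23}. \citet{Mal24} gives a trade-off between their number and
the complexity of each step, and \citet{ABLSS24} study which
scratchpads help. In those works the chain is designed for the task,
while ours is part of the answer. Our parameter $\Delta$ plays the role
of the leap complexity of \citet{ABM23}. Finally, \citet{Bai25} and
\citet{SCB26} observe that transformers learn the outer digits of a
product before the middle ones, which is the order our learner follows.
We know of no earlier lower bound for integer multiplication that
allows intermediate supervision.

\section{A Model of Learning from Digits of the Product}

Let $m\ge2$, and write $\dig_p(y)=\lfloor y/10^p\rfloor \bmod 10$.
Intervals of positions consist of integers, and logarithms are decimal.
The input $x$ is a string of $2m$ independent uniform digits. As in
\citet{SS25}, an unknown permutation $\pi$ of $[0,m)$ scrambles the
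first factor:
\[
  a=\sum_{i<m}a_i10^i,\quad a_i=x_{\pi(i)},\qquad
  b=\sum_{i<m}b_i10^i,\quad b_i=x_{m+i},\qquad c_p=\dig_p(ab).
\]
A \emph{chain} is a set $S\subseteq[0,2m)$ that contains $m-1$. The
training distribution is that of $(x,c_S)$, where
$c_S=(c_p)_{p\in S}$. The learner returns a possibly randomized
predictor $h$, whose \emph{accuracy} is $\prob[h(x)=c_{m-1}]$. The
predictor receives only $x$, so it must generate any other digits that
it needs. Guessing has accuracy $1/10$.

We describe training by statistical queries~\citep{Kea98}.

\begin{definition}[Queries]
  A \emph{joint query} is a function $\phi(x,c_S)\in[-1,1]$. A
  \emph{one-digit query} is a function $\phi(x,c_p)\in[-1,1]$ with
  $p\in S$. A learner with tolerance $\tau$ chooses queries adaptively
  and receives their expectations up to an additive error of $\tau$.
\end{definition}

Each coordinate of the clipped gradient of a teacher-forced loss is a
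joint query. If the digits are predicted from $x$ by separate heads,
which may share weights, each head contributes one-digit queries.
Conversely, give the token $y$ the logit $w\phi(x,y)$ at position $p$.
The derivative of the expected log-loss at $w=0$ is $-\E\phi(x,c_p)$
plus a known constant. So one-digit queries, which are all that our
main algorithms use, are gradients of the usual next-token loss.

The hidden permutation expresses a symmetry of training. Call a
training procedure \emph{symmetric} if permuting the input positions in
the data permutes the trained predictor accordingly, in distribution.
Examples are gradient descent on a fully connected network with an
i.i.d.\ first layer, and on a transformer with i.i.d.\ initialized
position embeddings and unmasked attention within the prompt. A
symmetric procedure has the same expected accuracy for every $\pi$,
including the identity, which is ordinary multiplication.

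\section{Which digits make multiplication learnable?}

In long multiplication, the digit $a_i$ enters the columns
$i,\ldots,i+m-1$. A \emph{block} $[i,k]\subseteq[0,m)$ of digits of $a$
therefore enters the columns $[i,k+m-1]$, which we call its
\emph{shadow}. Every shadow contains $m-1$. The numbers of consecutive
unsupervised columns at its two ends are
\[
  \lambda(i)=\min\{p-i: p\in S,\ p\ge i\},\qquad
  \rho(k)=\min\{k+m-1-p: p\in S,\ p\le k+m-1\}.
\]

\begin{definition}[Gap]
  The block $[i,k]$ is \emph{$g$-isolated} if
  $\min\{\lambda(i),\rho(k),k-i+1\}\ge g$. The \emph{gap} $\Delta(S)$ is
  the largest $g$ for which some block is $g$-isolated.
\end{definition}

\begin{example}\label{ex:sides}
  The middle digit alone has gap $m-1$, and the whole product has gap
  $0$. Call $S$ \emph{one-sided} if $S\subseteq[0,m)$ or
  $S\subseteq[m-1,2m)$. These are the chains obtained by writing the
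  product in either direction, skipping some digits, and stopping at
  the middle. Note that $\lambda(i)\le m-1-i$ and $\rho(k)\le k$. In the
  first case $\Delta(S)=\max_i\lambda(i)$, attained with $k=m-1$. In the
  second, $\Delta(S)=\max_k\rho(k)$, attained with $i=0$. In both, the
  gap is the longest run of skipped digits, not counting position
  $2m-1$.
\end{example}

We say that $S$ is \emph{$g$-hard} for a type of query if, for every
learner making $q$ such queries with tolerance $\tau$, there are a
permutation $\pi$ and valid answers for which
\begin{equation}\label{eqn:hard}
  \E[\text{accuracy}]\;\le\;\frac1{10}+\Bigl(1+\frac q\tau\Bigr)\,m^{C}\,10^{-cg}.
\end{equation}
Here $C,c>0$ are absolute constants, and the computation of the learner
is unrestricted.

\begin{theorem}[Gap law]\label{thm:gap}
  For every chain $S$:
  \begin{enumerate}
  \item[(a)] A polynomial-time learner recovers $\pi$, and hence the
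    entire product, with $m^2$ one-digit queries of tolerance
    $10^{-\Delta(S)-3}$.
  \item[(b)] $S$ is $\Delta(S)$-hard for one-digit queries.
  \end{enumerate}
\end{theorem}

\begin{theorem}[Teacher forcing]\label{thm:tf}
  There is an absolute constant $C_0$ such that the following hold for
  joint queries.
  \begin{enumerate}
  \item[(a)] Every one-sided chain $S$ is $\Delta(S)$-hard.
  \item[(b)] Suppose that a $g$-isolated block of length $n$ has $\nu$
    elements of $S$ in its shadow, and that
    $n\ge C_0\,\nu\log(4m/\nu)$. Then $S$ is $g$-hard.
  \item[(c)] Every chain $S$ is $(m/|S|)$-hard.
  \end{enumerate}
\end{theorem}

These lower bounds give the learner the order of the digits of $b$ for
free. For chains in the lower half, the upper bound can do without it.

\begin{theorem}\label{thm:blind}
  Let $S\subseteq[0,m)$ be a chain, and let all $2m$ input digits be
  scrambled by an unknown permutation. The arrangement can be
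  recovered, up to exchanging $a$ and $b$, in time
  $m^{O(1)}10^{O(\Delta(S))}$ using one-digit queries of tolerance
  $10^{-4\Delta(S)-4}$.
\end{theorem}

For $1\le r\le m$, take every $\lceil m/r\rceil$-th position, going
down from $m-1$. This chain has at most $r$ digits and gap less than
$m/r$. Together with Theorem~\ref{thm:tf}(c), this gives the following.

\begin{corollary}\label{cor:count}
  Let $1\le r\le m$. Over all chains of at most $r$ digits, the least
  value of $q/\tau$ that allows accuracy $1/5$ is $10^{\Theta(m/r)}$, up
  to factors polynomial in $m$. The same holds for exact learning, for
  either type of query, and whether one factor or the whole input is
  scrambled. In particular, $\Theta(m/\log m)$ digits are necessary and
  sufficient for polynomial cost.
\end{corollary}

We derive the lower bounds in the next section and construct the
learners in Section~\ref{sec:learner}.

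\section{How supervision fails}

The common cause of failure is that the order of the digits inside an
isolated block has almost no effect on any query. The following lemma
is proved in Appendix~\ref{sec:hiding}.

\begin{lemma}[Hiding a block]\label{lem:hide}
  Let $[i,k]$ be $g$-isolated, and assume one of the following:
  (i) $S\subseteq[0,m)$ and $k=m-1$; (ii) $S\subseteq[m-1,2m)$ and
  $i=0$; (iii) the block satisfies the condition of
  Theorem~\ref{thm:tf}(b). There is a set $G$ of permutations, depending
  only on $i,k,g$, such that for every joint query $\phi$ there is a
  number $\phi_0$ with
  \[
    \E_{\pi\in G}\Bigl|\E_x\phi(x,c_S)-\phi_0\Bigr|\;\le\;\epsilon:=m^{O(1)}10^{-\Omega(g)}.
  \]
  If $\phi$ is the probability that a given predictor outputs $c_{m-1}$
  on $x$, then $\phi_0=1/10$.
\end{lemma}

\paragraph{From hiding to hardness:}
Draw $\pi$ uniformly from $G$. Consider the run of the learner in which
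every query $\phi$ is answered by $\phi_0$. This run is independent of
$\pi$, so its predictor has expected accuracy at most $1/10+\epsilon$.
By Markov's inequality and a union bound, all its answers are valid
except with probability $q\epsilon/\tau$. An oracle that returns
$\phi_0$ whenever this is valid therefore gives
Equation~\ref{eqn:hard}. With Example~\ref{ex:sides}, this proves parts
(a) and (b) of Theorem~\ref{thm:tf}.

\paragraph{Separate heads:}
For Theorem~\ref{thm:gap}(b), fix a $g$-isolated block with
$g=\Delta(S)$. We may assume $g\ge 2C_0\log(4m)$, since otherwise
Equation~\ref{eqn:hard} is trivial for large $C$. A one-digit query at
$p$ is a joint query for the chain $\{p,m-1\}$. For this chain the
block is still $g$-isolated and satisfies (iii). The set $G$ does not
depend on $p$, so the preceding argument applies.

\paragraph{Too few digits:}
For Theorem~\ref{thm:tf}(c), let $r=|S|$ and $g=\lfloor m/(3r)\rfloor$.
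At most $rg\le m/3$ indices have $\lambda(i)<g$, and at most $m/3$ have
$\rho(k)<g$. Hence there is a $g$-isolated block with $i\le m/3$ and
$k\ge m-1-m/3$. Its length is at least $m/3$, so part (b) applies if
$r/m$ is below a suitable constant. Otherwise the claim is trivial.

\begin{remark}[Noisy gradient descent]
  Equation~\ref{eqn:hard} also holds, on average over $G$, if each
  answer is the true expectation plus Gaussian noise of variance
  $\tau^2$. Indeed, such an answer can be coupled with $\phi_0$ plus
  noise so that they differ with probability at most
  $|\E\phi-\phi_0|/\tau$. Thus symmetric noisy gradient descent with $d$
  parameters, $T$ steps and gradient coordinates clipped to $[-1,1]$
  obeys Theorem~\ref{thm:tf} with $q=dT$, on ordinary unscrambled
  multiplication.
\end{remark}

\paragraph{Division:}
Some restriction on $S$ is needed for the gap law to hold under teacher
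forcing.

\begin{example}\label{ex:division}
  Let $s=\lfloor m/4\rfloor$ and $S=[s,2m-s)$. Then $\Delta(S)\ge s-1$,
  so one-digit queries have exponential cost. Yet for large $m$, $m^2$
  joint queries of constant tolerance recover $\pi$.

  To see this, suppose that $b\ne0$ and that $a\ne a'$ give the same
  $c_S$. Then $(a-a')b=y\,10^{2m-s}+y'$ with $|y|,|y'|\le10^s$. So $b$
  divides one of $O(10^{m/2})$ nonzero integers, each of which has
  $10^{o(m)}$ divisors. Hence, with probability $1-o(1)$, the pair
  $(b,c_S)$ determines $a$. Finding $a$ is an integer program in two
  variables, solvable in polynomial time~\citep{Len83}. The query ``is
  $x_v$ equal to digit $i$ of the recovered factor?'' has mean $1-o(1)$
  if $v=\pi(i)$ and $1/10+o(1)$ otherwise.
\end{example}

\section{The Outside-In Learner}\label{sec:learner}

The learner locates one input digit at a time, always by the same test.
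Let $v$ be an unknown member of a set of candidate positions, and let
$E$ be an event on $x$ that is independent of the digits in those
positions. Suppose we can compute, from $x$ and one supervised digit, a
value $y$ such that
\begin{equation}\label{eqn:test}
  y-x_v\in\{0,1,2\}\pmod{10}\qquad\text{whenever $E$ holds.}
\end{equation}
For each candidate $v'$, query the probability that $E$ holds and
$y-x_{v'}\in\{0,1,2\}\pmod{10}$. For $v'=v$ this equals $\prob[E]$. For
$v'\ne v$ the event forces $x_{v'}-x_v\in\{-2,\ldots,2\}\pmod{10}$, so
its probability is at most $\prob[E]/2$. With tolerance $\prob[E]/10$,
the largest answer identifies $v$.

\subsection{Proof of Theorem~\ref{thm:gap}(a)}

Let $g=\Delta(S)$.

\paragraph{From the low end:}
Suppose that $a_0,\ldots,a_{i-1}$ have been located and
$l=\lambda(i)\le g$. Put $p=i+l\in S$ and $a'=a\bmod10^i$. Let $E$ be
the event $b\equiv10^l\pmod{10^{l+1}}$, of probability $10^{-l-1}$. On
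$E$ we have $(a-a')b\equiv10^pa_i\pmod{10^{p+1}}$. So
$y=c_p-\dig_p(a'b)$ equals $a_i$ modulo $10$, and the test locates
$a_i$.

\paragraph{From the high end:}
Suppose that $a_{k+1},\ldots,a_{m-1}$ have been located and
$\rho(k)\le g$. Put $l=m-1-\rho(k)$, $p=k+l\in S$ and
$a'=\sum_{j>k}a_j10^j$. Let $E$ be the event
$10^l\le b<1.1\cdot10^l$, of probability at least $10^{-g-2}$. On $E$,
\[
  a_k\;\le\;(a-a')b/10^p\;<\;1.1\,(a_k+1)\;\le\;a_k+2 .
\]
Hence $y=c_p-\dig_p(a'b)$ satisfies Equation~\ref{eqn:test} for the
position of $a_k$.

\paragraph{The remaining block:}
Run both procedures as far as possible. If some digits remain, they
form a block $[i,k]$ with $\lambda(i)>g$ and $\rho(k)>g$. By the
definition of the gap, its length is at most $g$. Let $a'$ be the
located part of $a$, and let $v$ be an unassigned position. Let $E$ be
the event that $x_v=1$ and the other unassigned positions hold $0$, so
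$\prob[E]\ge10^{-g}$. On $E$ we have $ab=a'b+10^jb$, where
$j=\pi^{-1}(v)$. Thus $y=c_{m-1}-\dig_{m-1}(a'b)$ satisfies
$y-b_{m-1-j}\in\{0,1\}\pmod{10}$. The test, with the digits of $b$ as
candidates, finds $j$.

Each of the $m$ digits takes at most $m$ queries, and every event $E$
has probability at least $10^{-g-2}$. This proves the claim.

\subsection{Proof of Theorem~\ref{thm:blind}}

Here $g=\Delta(S)=\max_i\lambda(i)$. Let $p=g+\lambda(g)$, so that
$p\in S$ and $g\le p\le2g$. The digit $c_p$ is a function of the set
$W$ of positions that hold $a_0,\ldots,a_p,b_0,\ldots,b_p$. An event
determined by $x_W$ and one more input has probability in
$10^{-2p-3}\Z$, so a query gives this probability exactly.

\paragraph{Finding $W$:}
Start with $W'=\emptyset$, and repeatedly add a position $v\notin W'$
for which $x_v$ is not independent of $(x_{W'},c_p)$. Each check takes
$10^{O(g+1)}$ queries, and only members of $W$ are added. If $W'\ne W$,
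we may assume by symmetry that it misses one of $a_0,\ldots,a_p$. Let
$a_j$ be the lowest missing digit, and condition on
$a_0=\cdots=a_{j-1}=0$. Given $a$, the residue $ab\bmod10^{p+1}$ is
uniform on the multiples of $\gcd(a,10^{p+1})$. Therefore
$\prob[c_p=0\mid a]\ge1/10$. Equality holds when $a_j=1$, and the
probability is $1$ when $10^{p+1}$ divides $a$. So $a_j=0$ and $a_j=1$
give different conditional laws of $c_p$, and the position of $a_j$ can
be added. The process ends with $W'=W$.

\paragraph{Ordering $W$:}
Join two positions of $W$ if setting them to $9$, and the rest of $W$
to $0$, gives $c_p\ne0$. Since $9\cdot9=81$, the edges are the pairs
$a_j,b_l$ with $j+l\in\{p-1,p\}$. They form the path
$a_p,b_0,a_{p-1},b_1,\ldots,a_0,b_p$. This determines the arrangement
of $W$ up to reversing the path, which exchanges $a$ and $b$.

\paragraph{The other digits:}
Suppose that $a'=a\bmod10^j$ and $b'=b\bmod10^j$ have been located,
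where $g<j<m$. Let $l=\lambda(j)<j$, and let $E$ be the event that
$a'\equiv0$ and $b'\equiv10^l$ modulo $10^{l+1}$. It has probability at
least $10^{-2g-2}$. On $E$,
\[
  ab=a'b'+a'(b-b')+(a-a')b\;\equiv\;a'b'+10^{j+l}a_j\pmod{10^{j+l+1}} .
\]
The test with $y=c_{j+l}-\dig_{j+l}(a'b')$ locates $a_j$ among the
unassigned positions. Exchanging the roles of the factors locates
$b_j$, which completes the induction.

\section{Discussion}

The difficulty of multiplication, as measured by statistical queries,
comes from the digits that are withheld. Showing one digit in every
$\log m$ of the lower half removes it, and no choice of $o(m/\log m)$
digits does.

The learner of Theorem~\ref{thm:blind} becomes symmetric if it first
permutes its input at random. Hence no argument that uses only
permutation symmetry and limited gradient precision can prove that the
whole product is hard. This does not show that a standard transformer
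learns to multiply. Our learner knows the arithmetic and lacks only the
positions, and the general simulation of statistical queries by
gradient descent uses specially built networks~\citep{AKMSS21}. It
shows that an explanation of the observed failures must use more about
the architecture or the optimizer. Our lower bounds, in turn, do not
cover exact single-example gradients, and they transfer to unscrambled
multiplication only when training is symmetric. A causal mask on the
prompt breaks this symmetry.

We have not determined the cost of every individual chain under teacher
forcing. The open case lies between Theorem~\ref{thm:tf}(b) and
Example~\ref{ex:division}. We conjecture that the answer is obtained by
replacing the length of a block, in the definition of the gap, by its
length minus the number of supervised digits in its shadow (or zero, if
this is negative).

\appendix

\section{An Isolated Block Is Hidden from Every Query}\label{sec:hiding}

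We prove Lemma~\ref{lem:hide}. The idea is to regard $b$ as the seed of
a hash function applied to the block. A contiguous range of product
digits is the multiply-shift hash of \citet{DHKP97}, and our treatment
of one-sided chains is a Fourier form of the leftover hash
lemma~\citep{ILL89}. For scattered digits we use the circle method,
with Fourier estimates of the kind developed for primes with prescribed
digits~\citep{Bou15,Swa20}.

Write $e(y)=\exp(2\pi\sqrt{-1}\,y)$, let $\|y\|$ be the distance from
$y$ to $\Z$, and let $\lesssim$ hide absolute constants. We may assume
that $g$ exceeds a large constant. Set
\[
  n=k-i+1,\quad \ell=\lfloor g/9\rfloor,\quad u=n-1-4\ell,\quad
  N=u+m,\quad U=10^u,\quad M=10^m,
\]
and $s=\lambda(i)$, $t=k+m-i-\rho(k)$. The elements of $S$ in the shadow
lie in $[i+s,i+t)$, and $m-1$ is one of them. Let $V\subseteq[s,t)$ be
the set of these elements shifted down by $i$. Isolation gives
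\begin{equation}\label{eqn:params}
  s\ge9\ell,\qquad N-t=\rho(k)-4\ell\ge5\ell,\qquad 4n/9\le u<n\le m-i\le t<2m .
\end{equation}
Let $G$ consist of the permutations that fix every index outside
$[i,i+u)$. For $\pi\in G$ write $a=a^\circ+10^iz_\pi(x)$, where
$z_\pi(x)\in[0,U)$ is formed by the digits in $[i,i+u)$. The number
$a^\circ$ does not depend on $\pi$.

\subsection{Reduction to a sum over frequencies}

Define
\[
  \Theta=\{\theta\in10^{-t}\Z:\ 0<|\theta|<10^{3\ell-s}\},\qquad
  B(\theta)=\frac1U\sum_{|d|<U}\Bigl|\E_b e(\theta db)\Bigr| .
\]
Call $\psi:\Z/10^t\Z\to[-1,1]$ \emph{admissible} if it depends only on
the digits in $V$, and let $\hat\psi(\theta)=\E_P\psi(P)e(-\theta P)$
for uniform $P$. For $\cC\subseteq\Theta$ put
\[
  B(\cC)=\sum_{\theta\in\cC}B(\theta),\qquad
  \omega(\cC)=\sup_{\psi\text{ admissible}}\Bigl(\sum_{\theta\in\cC}|\hat\psi(\theta)|^2\Bigr)^{1/2}\le1 .
\]

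\begin{lemma}\label{lem:reduce}
  Partition $\Theta$ into classes $\cC$, and let
  $\Lambda=\sum_{\cC}\omega(\cC)\sqrt{B(\cC)}$. The conclusion of
  Lemma~\ref{lem:hide} holds with
  $\epsilon\lesssim m^310^{-\ell}+m^{50}\sqrt\Lambda$.
\end{lemma}
\begin{proof}
  \emph{Smoothing.} Digits of $S$ below the shadow equal the
  corresponding digits of $a^\circ b$. For $p\ge k+m$ we have
  $0\le ab-a^\circ b<10^{p-4\ell}$, so $c_p=\dig_p(a^\circ b)$ unless
  $\|ab/10^p\|\le10^{-2\ell}$. The digits of $S$ in the shadow are the
  digits in $V$ of
  \[
    P=z_\pi(x)\,b+o(x)\bmod10^t,\qquad o(x)=\lfloor a^\circ b/10^i\rfloor .
  \]
  Let $H=10^{t-s+3\ell}$. Draw an independent integer
  $\xi\in(-10^t/2,10^t/2]$ from the Fej\'er distribution
  \[
    \prob[\xi=y]=\frac1{10^tH}\Bigl|\sum_{0\le j<H}e(jy/10^t)\Bigr|^2 .
  \]
  For $y\neq0$ this is at most $10^t/(4Hy^2)$, so
  $\prob[|\xi|\ge10^{s-2\ell}]\lesssim10^{-\ell}$. If
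  $|\xi|<10^{s-2\ell}$ and $\|ab/10^{i+s}\|>10^{-2\ell}$, then $P$ and
  $P+\xi$ have the same digits in $V$.

  Let $\psi_x(P)$ be the value of $\phi$ when the digits outside the
  shadow are read from $a^\circ b$ and those inside from $P$. It is
  admissible and does not depend on $\pi$. By Lemma~\ref{lem:carry} and
  a union bound, for every $\pi\in G$,
  \[
    \Bigl|\E_x\phi(x,c_S)-\E_{x,\xi}\psi_x(P+\xi)\Bigr|\lesssim m^310^{-\ell}.
  \]
  Set $\phi_0=\E_x\hat\psi_x(0)$. This is $1/10$ for the accuracy query,
  because $m-1$ is in the shadow. The Fourier multiplier of $\xi$ is
  $w(\theta)=\max\{0,1-10^{s-3\ell}|\theta|\}$ for $|\theta|\le1/2$.
  Hence $\E\psi_x(P+\xi)-\phi_0$ equals
  \[
    \Gamma(\pi):=\E_x\Psi(x,z_\pi(x)),\qquad
    \Psi(x,y):=\sum_{\theta\in\Theta}w(\theta)\hat\psi_x(\theta)\,e\bigl(\theta(yb+o(x))\bigr).
  \]
  The function $\Psi$ is a difference of two averages of $\psi_x$, so it
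  takes values in $[-2,2]$.

  \emph{Two examples reveal little about $\pi$.} Let $x,x'$ be
  independent. Given both, the pair $(z_\pi(x),z_\pi(x'))$ is uniform on
  an orbit $O(x,x')\subseteq[0,U)^2$ of the simultaneous permutation of
  digits. An orbit is determined by the counts of the $100$ pairs of
  digits, so there are at most $(u+1)^{100}$ orbits. Since
  $\prob[O(x,x')=O]=|O|/U^2$,
  \[
    \E_\pi\Gamma(\pi)^2=\sum_O\E_{x,x'}\Bigl[\;\E_{y,y'}1_O(y,y')\Psi(x,y)\Psi(x',y')\;\Big|\;O(x,x')=O\Bigr],
  \]
  with $y,y'$ independent and uniform in $[0,U)$. The conditioning does
  not involve $b$. Fix everything except $b$ and $y$. A summand then
  becomes $2\E_{b,y}f(y)\Psi(x,y)$, where $|f|\le1$ and $f$ does not
  depend on $b$. Expanding the square gives
  \[
    \E_b\Bigl|\E_yf(y)e(\theta yb)\Bigr|^2\le
    \frac1{U^2}\sum_{y_1,y_2}\Bigl|\E_be(\theta(y_1-y_2)b)\Bigr|\le B(\theta).
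  \]
  The function $\psi_x$ depends on $b$ but not on $y$. Cauchy--Schwarz
  within each class, followed by Jensen's inequality in $b$, bounds the
  summand by $2\Lambda$. Thus
  $\E_\pi\Gamma(\pi)^2\le2(u+1)^{100}\Lambda$, and the lemma follows.
\end{proof}

It remains to find, in each case, a partition with
$\Lambda\le m^{O(1)}10^{-\Omega(g)}$.

\subsection{One-sided chains}

We use a single class and show that $B(\Theta)\lesssim m^210^{-2\ell}$.
Write $\theta=j/10^t$ with $0<|j|<H=10^{t-s+3\ell}$.

\paragraph{Case (i):}
Here $t=m-i$ and $u=t-1-4\ell$. The reduced denominator $Q$ of $\theta$
divides $M$, so $\E_be(\theta db)$ is $1$ if $Q\mid d$ and $0$
otherwise. Hence $B(\theta)\le2/Q+1/U$. There are $O(m^2)$ divisors $Q$
of $10^t$, and each is the denominator of at most $2Q\,10^{3\ell-s}$
members of $\Theta$. Therefore
\[
  B(\Theta)\lesssim m^210^{3\ell-s}+H/U\lesssim m^210^{7\ell-s}\le m^210^{-2\ell}.
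\]

\paragraph{Case (ii):}
Here $s=m-1$ and $u\le m-1-4\ell$, so $|\theta d|<10^{-\ell}$ for all
$\theta\in\Theta$ and $|d|<U$. For $d\ne0$, summing the geometric
series gives $|\E_be(\theta db)|\le10^t/(2M|jd|)$. Therefore
\[
  B(\Theta)\lesssim H/U+m^210^{t-N}\lesssim m^210^{t-N+3\ell}\le m^210^{-2\ell}.
\]

\subsection{Sparse chains}

We now treat case (iii), in which $|V|=\nu$ and
$n\ge C_0\nu\log(4m/\nu)$. By Equation~\ref{eqn:params}, the ratio
$\nu/u$ is as small as we wish when $C_0$ is large. Put
$K=\lfloor u/100\rfloor\ge g/225-1$ and
\[
  R(\theta)=\min_{Q\ge1}\bigl(Q+10^N\|Q\theta\|\bigr).
\]
Lemma~\ref{lem:vino} gives $B(\theta)\lesssim m/R(\theta)+m/U$. For an
interval $J\subseteq[0,t)$ define
\[
  F_J(\theta)=\prod_{p\in J\setminus V}\Bigl|\frac1{10}\sum_{d=0}^9e(d\,10^p\theta)\Bigr| .
\]

\paragraph{Frequencies far from simple fractions:}
Make each $\theta$ with $R(\theta)>10^K$ a class of its own. Averaging
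over the digits outside $V$ shows that
$\omega(\{\theta\})\le F_{[0,t)}(\theta)$. By Lemma~\ref{lem:l1},
\[
  \sum_{\theta\in\Theta}F_{[0,t)}(\theta)\le\Bigl(\frac{60m}{\nu+1}\Bigr)^{\nu+1}
  \le\Bigl(\frac{4m}\nu\Bigr)^{10\nu}\le10^{10n/C_0}\lesssim10^{K/4}.
\]
Since $B(\theta)\lesssim m10^{-K}$, these classes contribute
$O(\sqrt m\,10^{-K/4})$ to $\Lambda$.

\paragraph{Grouping the other frequencies:}
If $R(\theta)\le10^K$, fix a reduced fraction $\alpha$ whose
denominator $Q$ attains the minimum. Then
\[
  R(\theta)=Q\bigl(1+10^N|\theta-\alpha|\bigr),\qquad Q\le10^K,\qquad|\theta-\alpha|\le10^{K-N}.
\]
Write $Q=Q_0Q_1$, where $Q_0$ is coprime to $10$ and $Q_1$ divides
$10^{4K}$. Modulo $1$, there is a unique decomposition
$\alpha=\eta+\alpha_1$ into fractions with denominators $Q_0$ and
$Q_1$. Let $\cC_\eta$ be the class of all frequencies that yield
$\eta$. Note that $|\cC_\eta|\lesssim10^{5K}$.

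\paragraph{Bounding $B(\cC_\eta)$:}
There are $O(m^2)$ values of $Q_1$, and at most $Q_1$ fractions
$\alpha$ for each. Since $4K\le t$, the fraction $10^t\alpha$ has
denominator $Q_0$. Thus every $\theta\ne\alpha$ is at distance at least
$10^{-t}/Q_0$ from $\alpha$. The frequencies are $10^{-t}$ apart, so
for each $\alpha$,
\[
  \sum_{\theta\in\Theta\setminus\{\alpha\}}\frac1{1+10^N|\theta-\alpha|}\lesssim m\min\{1,Q_010^{t-N}\}.
\]
The case $\theta=\alpha$ occurs only when $Q_0=1$. Then
$0<|\alpha|<10^{-6\ell}$, which leaves at most $2Q_110^{-6\ell}$
fractions for each $Q_1$. Using $B(\theta)\lesssim m/R(\theta)$ and
$N-t\ge5\ell$, we obtain
\begin{equation}\label{eqn:Bclass}
  B(\cC_\eta)\lesssim m^4\min\{Q_0^{-1},10^{-5\ell}\},
  \qquad\text{and so}\qquad
  \sqrt{B(\cC_\eta)}\lesssim m^2\,Q_0^{-1/4}\,10^{-\ell}.
\end{equation}

\paragraph{Bounding $\omega(\cC_\eta)$:}
We claim that for every interval $J\subseteq[4K,u)$,
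\begin{equation}\label{eqn:omega}
  \omega(\cC_\eta)\le F_J(\eta)+O(10^{-2K}).
\end{equation}
By duality it suffices to bound $|\E_P\psi(P)f(P)|$, where $\psi$ is
admissible and $f(P)=\sum_{\theta\in\cC_\eta}f_\theta\,e(\theta P)$
with $\sum|f_\theta|^2=1$. Obtain $P'$ from $P\in[0,10^t)$ by
resampling the digits in $J\setminus V$. Then $\psi(P')=\psi(P)$, so
$\E\psi(P)f(P)=\E\psi(P)f(P')$. The difference $P'-P$ is a multiple of
$10^{4K}$ and has absolute value less than $U$. Hence, for
$\theta\in\cC_\eta$,
\[
  e(\theta(P'-P))=e(\eta(P'-P))+O(10^{K-m}).
\]
Since $\sum|f_\theta|\lesssim10^{5K/2}$ and $m\ge100K$, it follows that
$f(P')=e(\eta(P'-P))f(P)+O(10^{-2K})$. Given $P$, the mean of
$e(\eta(P'-P))$ has modulus $F_J(\eta)$. As $\E|f(P)|\le1$, this proves
Equation~\ref{eqn:omega}.

\paragraph{Summing over $\eta$:}
For $1\le\kappa\le K$, let $\Omega_\kappa$ be the set of fractions
modulo $1$ whose reduced denominator is coprime to $10$ and lies in
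$(10^{\kappa-1},10^\kappa]$. They are at least $10^{-2\kappa}$ apart,
and multiplication by $10$ permutes them. The range $[4K,u)$ contains
at least $u/(4\kappa)$ disjoint intervals of length $2\kappa$. One of
them, $J$, has at most $4\kappa\nu/u$ elements of $V$. Apply
Lemma~\ref{lem:l1} to the points $10^{\min J}\eta$. With
Equation~\ref{eqn:omega} it gives, for large $C_0$,
\[
  \sum_{\eta\in\Omega_\kappa}\omega(\cC_\eta)\le
  C_1^{1+4\kappa\nu/u}\,10^{\kappa/16}+O(1)\lesssim10^{\kappa/8}.
\]
For $\eta=0$ use $\omega\le1$. By Equation~\ref{eqn:Bclass},
\[
  \Lambda\lesssim\sqrt m\,10^{-K/4}
  +m^210^{-\ell}\Bigl(1+\sum_{\kappa\ge1}10^{\kappa/8-\kappa/4}\Bigr)
  \le m^{O(1)}10^{-\Omega(g)}.
\]
This completes the proof of Lemma~\ref{lem:hide}.

\section{Technical Lemmas}

\begin{lemma}[Long carries are rare]\label{lem:carry}
  Let $a,b$ be independent and uniform in $[0,M)$, where $M=10^m$. If
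  $1\le\ell\le m$ and $\ell\le p<2m$, then
  $\prob\bigl[\|ab/10^p\|\le10^{-2\ell}\bigr]\lesssim m^210^{-\ell}$.
\end{lemma}
\begin{proof}
  Suppose first that $p\le m+\ell$, and put $p'=\min\{p,m\}\ge\ell$. The
  event implies $\|ab/10^{p'}\|\le10^{-\ell}$. Given $a$, the residue
  $ab\bmod10^{p'}$ is uniform on the multiples of $d=\gcd(a,10^{p'})$,
  so the probability is at most $2\cdot10^{-\ell}+d\,10^{-p'}$. The mean
  of $d$ is at most the number of divisors of $10^{p'}$, which is
  $(p'+1)^2$.

  Now let $p>m+\ell$ and $\delta=10^{-2\ell}$, and fix $a\ge1$. At most
  $aM10^{-p}+2$ multiples of $10^p$ lie within $\delta10^p$ of the range
  of $ab$. Each accounts for at most $2\delta10^p/a+1$ values of $b$.
  The probability is therefore at most
  \[
    2\delta+a10^{-p}+\frac{4\delta10^p}{aM}+\frac2M .
  \]
  Average over $a$, using $a10^{-p}\le10^{-\ell}$, $10^p\le M^2$ and
  $\sum_{1\le a<M}1/a\lesssim m$. The value $a=0$ adds $1/M$.
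\end{proof}

\begin{lemma}\label{lem:vino}
  In the notation of Appendix~\ref{sec:hiding},
  $B(\theta)\lesssim m/R(\theta)+m/U$.
\end{lemma}
\begin{proof}
  We use Vinogradov's estimate \citep[Chapter 4]{Nat96}: if
  $\gcd(A,Q)=1$ and $|\theta-A/Q|\le Q^{-2}$, then
  \[
    \sum_{1\le d\le U}\min\{M,\|\theta d\|^{-1}\}\lesssim(Q+U+M+UM/Q)\log(2Q).
  \]
  Let $X=\min\{R(\theta)/2,U\}$. Dirichlet's approximation theorem gives
  a reduced fraction $A/Q$ with $Q\le10^N/X$ and
  $|Q\theta-A|\le X10^{-N}\le1/Q$. Then $R(\theta)\le Q+X$, so $Q\ge X$.
  Since $|\E_be(\theta db)|\le M^{-1}\min\{M,\|\theta d\|^{-1}\}$,
  $UM=10^N$ and $U\le M$, the estimate gives $B(\theta)\lesssim m/X$.
\end{proof}

\begin{lemma}\label{lem:l1}
  Let $V\subseteq[0,L)$ have $\nu$ elements, and let
  $F(\theta)=\prod_{p\in[0,L)\setminus V}\bigl|\frac1{10}\sum_{d=0}^9e(d\,10^p\theta)\bigr|$.
  If the points of $\Omega$ are at least $10^{-L}$ apart modulo $1$,
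  then, for an absolute constant $C_1$,
  \[
    \sum_{\theta\in\Omega}F(\theta)\le
    \min\Bigl\{\Bigl(\frac{30(L+1)}{\nu+1}\Bigr)^{\nu+1},\ C_1^{\nu+1}10^{L/32}\Bigr\}.
  \]
\end{lemma}
\begin{proof}
  Divide $[0,1)$ into $10^L$ equal half-open cells, and let $\sigma(F)$
  be the sum of the suprema of $F$ over the cells. It bounds the
  left-hand side. Cutting $[0,L)$ at $L_1$ gives a factorization
  $F(\theta)=F_1(\theta)F_2(10^{L_1}\theta)$. Multiplication by
  $10^{L_1}$ maps the cells of $F$ inside one cell of $F_1$ bijectively
  to the cells of $F_2$. Hence $\sigma(F)\le\sigma(F_1)\sigma(F_2)$.

  A single position in $V$ has $\sigma=10$. A run of $y$ positions
  outside $V$ gives a geometric sum, bounded by
  $\min\{1,(2\cdot10^y\|\theta\|)^{-1}\}$, so it has
  $\sigma\le3+y\ln10\le3(y+1)$. The set $V$ leaves $\nu+1$ possibly
  empty runs, whose lengths satisfy $\sum_j(y_j+1)=L+1$. Thus
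  $\sigma(F)\le\prod_j30(y_j+1)$. The first bound follows from the
  AM--GM inequality, and the second from $30(y+1)\le C_110^{y/32}$.
\end{proof}

\end{document}
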